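# Nested Positive Announcements: A Strict Hierarchy for Two or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive arbitrary public announcement logic (APAL⁺) has a quantifier over announcements of positive formulas. Two such announcements cannot always be merged into one. We prove an optimal lower bound on the quantifier nesting needed to describe a sequence of them. For one fixed epistemic goal and every $k$, the statement that $k+1$ positive announcements achieve the goal is not equivalent to any APAL⁺ formula whose quantifiers are nested at most $k$ deep. This holds on finite models with two agents and one atom. Hence the nesting hierarchy is strict, and APAL⁺ cannot express that some finite sequence of positive announcements achieves the goal. If there are infinitely many atoms, the bound persists when quantifiers over arbitrary announcements and over finite sequences of positive announcements may be used without restriction. In that case none of the three quantifiers is definable from the other two.

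## 1 Introduction and overview

In public announcement logic [10], the formula $[\chi]\theta$ says that $\theta$ holds once the states refuting $\chi$ have been removed. The logic APAL [1] adds a quantifier: $\Diamond\theta$ says that announcing some true epistemic formula makes $\theta$ true. In the logic APAL⁺ of van Ditmarsch, French and Hales [5], the quantifier $\Diamond^+$ ranges only over *positive* formulas, which may assert knowledge but not ignorance. Their motivation is the synthesis of protocols whose messages can be verified.

A protocol usually consists of several messages. This makes no difference in APAL, where $\Diamond\Diamond\theta\to\Diamond\theta$ is valid. The corresponding principle for $\Diamond^+$ fails [5, Prop. 3.6]. That counterexample rules out one way of saving a quantifier, but it leaves open whether a different formula could do so. A formula without nested quantifiers can still contain a long sequence $[\chi_1]\cdots[\chi_m]$ of announcements. These need not be positive, may contain quantifiers themselves, and act on the whole model. They might conceivably do the work of many quantified announcements.

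We show that in general they cannot replace even one. Consider the goal
$$\gamma := K_ap\wedge\neg K_bK_ap,$$
and let $\Diamond^*\theta$ say that some finite sequence of positive announcements makes $\theta$ true. We obtain two results, both for two or more agents and both on finite S5 models.

* No APAL⁺ formula of nesting depth at most $k$ is equivalent to $(\Diamond^+)^{k+1}\gamma$. Indeed, no such formula both follows from $(\Diamond^+)^{k+1}\gamma$ and implies $\Diamond\gamma$. One atom suffices (Theorem 4.4).
* Suppose there are infinitely many atoms. Then expressing $(\Diamond^+)^{k+1}\gamma$ requires $k+1$ nested occurrences of $\Diamond^+$ even if $\Diamond$ and $\Diamond^*$ are freely available. Moreover, none of $\Diamond$, $\Diamond^+$, $\Diamond^*$ is definable from the other two (Theorem 5.5).

The first bound is exact, since $(\Diamond^+)^{k+1}\gamma$ has nesting depth $k+1$. Two agents are necessary, since for one agent the quantifier can be eliminated [5, Prop. 5.1].

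The closest earlier work is [5]. To our knowledge, the only level of the hierarchy previously separated is the lowest: $\Diamond^+\gamma$ has no quantifier-free equivalent [5, Prop. 5.2]. That paper also proves APAL and APAL⁺ incomparable, using infinite chains with one atom [5, Thms. 5.11 and 5.19]. Our first result yields one direction on finite models, and our second yields both when there are infinitely many atoms. Dolgorukov [6] recently showed that coalition announcements also fail to compose, and Yamada [11] studies the algebra of individual announcements. For a survey of quantified announcements see [4].

Several of our ingredients are borrowed. The goal $\gamma$ and the use of an atom absent from a formula come from [1]. Alternating valuations and mirror-symmetric models are used in [5]. The recursive pairs of trees in Section 5 are of the kind that separates nested simulations [7]. Counting arguments are a familiar way to establish hierarchies in monadic second-order logic [8, 9]. The main new step is Lemma 4.2. It constructs arbitrarily large families of models on which short sequences of announcements can act in only boundedly many ways without erasing all differences between the models.

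Section 2 recalls the logics. Section 3 describes announcements on tree models. Sections 4 and 5 prove the two results.

## 2 Logics of arbitrary announcements

Fix countable sets $A$ of agents and $P$ of atoms, with distinct $a,b\in A$ and with $p\in P$. A *model* consists of a set of states, an equivalence relation $\sim_c$ for each agent $c$, and a valuation.

**Definition 2.1.** The language $\mathcal L$ is given by the following grammar, where $q\in P$ and $c\in A$:
$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_c\varphi\mid[\varphi]\varphi\mid\Diamond\varphi\mid\Diamond^+\varphi\mid\Diamond^*\varphi .$$
APAL and APAL⁺ are the fragments whose only quantifier is $\Diamond$ and $\Diamond^+$, respectively. *Epistemic* formulas contain neither announcements nor quantifiers. *Positive* formulas are built from literals with $\wedge$, $\vee$ and $K_c$.

**Definition 2.2.** Atoms, Boolean connectives and $K_c$ have their usual meaning. Writing $M|\chi$ for the restriction of $M$ to the states satisfying $\chi$, we put:

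* $M,s\models[\chi]\theta$ iff $M,s\models\chi$ implies $M|\chi,s\models\theta$;
* $M,s\models\Diamond\theta$ iff $M,s\models\chi\wedge[\chi]\theta$ for some epistemic $\chi$;
* $M,s\models\Diamond^+\theta$ iff $M,s\models\chi\wedge[\chi]\theta$ for some positive $\chi$;
* $M,s\models\Diamond^*\theta$ iff $M,s\models(\Diamond^+)^n\theta$ for some $n\ge0$.

Since epistemic announcements compose, $\Diamond^*\theta$ implies $\Diamond\theta$.

We use two measures, both zero on atoms. The *epistemic depth* satisfies $d(K_c\theta)=d(\theta)+1$ and $d([\chi]\theta)=d(\chi)+d(\theta)$. The *nesting depth* satisfies $\operatorname{nd}(\Diamond^+\theta)=\operatorname{nd}(\theta)+1$. In all other cases each measure is the maximum over the immediate subformulas. In particular $\operatorname{nd}([\chi]\theta)=\max(\operatorname{nd}(\chi),\operatorname{nd}(\theta))$, and $\Diamond$ and $\Diamond^*$ are not counted.

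A *refinement* [3] is a relation between states with equal valuations such that, whenever $s$ is related to $t$ and $t\sim_ct'$, some $s'\sim_cs$ is related to $t'$. We write $s\succeq t$ if some refinement relates $s$ to $t$. A *bisimulation* is a refinement whose converse is also one, and $\simeq$ denotes bisimilarity. We use the following known facts.

**Lemma 2.3.**

1. In a finite model, a set $S$ of states is defined by a positive formula iff $s\in S$ and $s\succeq t$ imply $t\in S$.
2. In a finite model, a set of states is defined by an epistemic formula iff it is closed under $\simeq$.
3. Bisimilar states satisfy the same formulas of $\mathcal L$, and remain bisimilar after an announcement that retains them.
4. The value of a quantifier-free formula $\psi$ at $s$ depends only on the submodel of states at most $d(\psi)$ links from $s$.

Item 1 is [5, Lemmas 3.4 and 3.5]. For items 2 and 4 see [2] and [5, Section 2.2]. Item 3 is the standard induction given in [5, Lemma 3.12], which applies to each of the three quantifiers. It allows us to pass to the connected component of the current state after every announcement.

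## 3 Tree models

### 3.1 Positive announcements on trees

A *tree* is a finite rooted tree in which each vertex $v$ has an integer *level* $\operatorname{lv}(v)$, with children one level below their parent. Isomorphisms preserve levels. We write $T_v$ for the subtree of $T$ with root $v$. The *floor* $\operatorname{fl}(v)$ is the least level occurring in $T_v$, and $\operatorname{fl}(T)$ is the floor of the root. The *shape* of a vertex is the set of shapes of its children, so a leaf has shape $\emptyset$. Level and shape together determine the floor.

**Definition 3.1.** A tree is regarded as a model as follows. Its *states* are the vertices other than the root. For each vertex $v$, the states among $v$ and its children form an $a$-class if $\operatorname{lv}(v)$ is even, and a $b$-class if it is odd. Any other agent has the identity relation. The valuation is a fixed function of the level, in which some atom holds exactly on the even levels.

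Sections 4 and 5 use different valuations of this kind.

Suppose some states are deleted. The component of a remaining state $s$ is again a tree. Its root is the lowest deleted ancestor of $s$, if there is one, and we then say that $s$ is *cut off*. Otherwise it has the original root, and $s$ *remains attached*.

The *profile* $\operatorname{pr}(s)$ lists the floors of $s$, its parent, its grandparent, and so on, stopping just before the root. Profiles of equal length are compared pointwise.

**Lemma 3.2.** Let $s,t$ be states of a tree.

1. $s\succeq t$ iff $s$ and $t$ have the same level and $\operatorname{pr}(s)\le\operatorname{pr}(t)$.
2. $s\simeq t$ iff $s$ and $t$ have the same level and shape, and so do their corresponding ancestors.

*Proof.* A link leads to the parent, to a child, or to a state on the same level. Which of these occurs is determined by the agent and the parities of the two levels, and the valuation shows these parities. A refinement must therefore answer each step by a step of the same kind, preserving the difference of levels.

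Suppose $s\succeq t$. Walking from $t$ to a lowest state, and to a highest state, shows that this difference is zero. Walking $i$ steps up and then down to a lowest descendant gives the inequality between the floors of the $i$-th ancestors. If $s\simeq t$, then corresponding ancestors below the root are bisimilar, and bisimilar states have equal shapes by induction on height.

Conversely, the relation in item 1 is a refinement. Answer a step to the parent by the parent, a step to a child by a child of least floor, and a step to a sibling by a child of the parent with least floor. Answer a reflexive step by staying put. The relation in item 2 is a bisimulation by the same argument, choosing children of equal shape. ∎

**Definition 3.3.** A *rule* is a set $D$ of non-empty finite integer sequences that is closed under decreasing entries. It *deletes* the states whose profiles belong to $D$. We write $T\cdot D$ for the tree that remains attached to the root.

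By Lemmas 2.3 and 3.2, **the sets of states that positive announcements delete from a tree are exactly those that rules delete.** For example, a rule can delete all states on a given level whose floor is at most a given number. Unions of rules are rules.

If $s$ lies below a state $u$, its profile in $T$ is its profile in $T_u$ followed by $\operatorname{pr}(u)$. This has two consequences.

* *Restriction.* If $u$ remains attached, then $(T\cdot D)_u=T_u\cdot D'$ for a rule $D'$ depending only on $D$ and $\operatorname{pr}(u)$.
* *Lifting.* Let $B$ be a level $j>0$ steps below the root. Appending arbitrary sequences of length $j$ to the members of $D$ gives a rule that deletes nothing on levels $\ge B$ and acts as $D$ on every $T_u$ with $\operatorname{lv}(u)=B$. We call it the *lift* of $D$ to level $B$.

### 3.2 Locality

Because of its quantifiers, a formula can depend on states far beyond its epistemic depth. On trees this happens only through comparisons between different branches.

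**Lemma 3.4.** Let $\psi\in\mathcal L$ with $d(\psi)\le e$. Let $v$ be a common vertex of trees $T,T'$, let $s$ be a proper descendant of $v$, and let $\ell$ be an integer. Suppose that

1. $T_v$ and $T'_v$ coincide on levels $\ge\ell$ and have at most one vertex on each of the levels $\ell,\dots,\ell+e$;
2. $\operatorname{lv}(s)\ge\ell+e$;
3. $\operatorname{lv}(s)+e<\operatorname{lv}(v)$, or $v$ is the root of both trees.

Then $T,s\models\psi$ iff $T',s\models\psi$.

If $T_v=T'_v$, the first two conditions hold for all sufficiently low $\ell$.

*Proof.* Call $(v,\ell,s)$ *$e$-good* if these conditions hold. It is then also $e'$-good for $0\le e'\le e$. Its *window* $W$ is the set of proper descendants of $v$ on levels $\ge\ell$. We first observe:

(†) If the sets deleted from $T$ and $T'$ avoid $s$ and agree on $W$, then the two components of $s$ again have an $e$-good triple ending in $s$.

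Indeed, if a vertex strictly between $v$ and $s$ is deleted, the lowest one is the root of both components and replaces $v$. Otherwise we keep $v$.

We now use induction on $\psi$, for all trees and triples. Atoms and Boolean connectives are immediate.

**Case $K_c\theta$.** Here $e\ge1$. The neighbours of $s$ are the same in both trees and lie in $W$, because the parent of $s$ can be $v$ only if $v$ is the common root. For each neighbour $t$, the triple $(v,\ell,t)$ is $(e-1)$-good.

**Case $[\chi]\theta$.** Let $v'=v$ if $v$ is the common root. Otherwise let $v'$ be the ancestor of $s$ on level $\operatorname{lv}(v)-d(\chi)$. The triple $(v',\ell+d(\chi),s)$ is $d(\theta)$-good. For each $t$ in its window, $(v,\ell,t)$ is $d(\chi)$-good, so the trees agree on $\chi$ at $t$. If $\chi$ fails at $s$, we are done. Otherwise apply (†) and the induction hypothesis for $\theta$.

**Quantifiers.** Consider two distinct vertices of $W$ on the same level. At most one of them has a subtree reaching level $\ell$. Such a vertex has floor at most $\ell$ in both trees. Any other vertex has the same subtree in both trees, with floor greater than $\ell$. So comparing their floors, or testing their shapes for equality, has the same outcome in $T$ and $T'$. All members of $W$ share their ancestors from $v$ upwards. By Lemma 3.2, the restrictions of $\succeq$ and $\simeq$ to $W$ are therefore the same in both trees.

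Suppose a positive announcement deletes $Z$ from $T$. Delete from $T'$ the states $x$ such that $x\succeq z$ for some $z\in Z\cap W$. This is the effect of a positive announcement, and it agrees with $Z$ on $W$. For epistemic announcements use $\simeq$ instead. The same works from $T'$ to $T$. Now apply (†), repeatedly in the case of $\Diamond^*$, and then the induction hypothesis. ∎

### 3.3 Forks

Let $d\ge1$, let $B$ be a level, and let $R\ge B+2d+2$ be odd. For trees $X,Y$ with roots on level $B$, define $J(X,Y)$ as follows. From a root on level $R$, two paths, the *stems*, descend to level $B$. Their ends, the *ports*, are identified with the roots of $X$ on the left and $Y$ on the right. The left child of the root is called $s_0$.

A *fork* is a tree that remains attached to the root of some $J(X,Y)$ after deleting states. States on levels $\ge B$ are *stem states*, and those on levels $\ge B+d$ are *high*. A fork is *symmetric* if all children of its root have the same shape.

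**Lemma 3.5.** Suppose two trees have a common root and coincide on levels $\ge B$. They agree at high states on all formulas of epistemic depth at most $d$ in either of these cases:

1. they have at most one vertex on each of the levels $B,\dots,B+d$;
2. both are symmetric forks.

*Proof.* Item 1 is Lemma 3.4 with $v$ the root and $\ell=B$. For item 2, remove from both forks the branch not containing the state in question. The relation described in Lemma 3.2(2) is a bisimulation between each fork and its remaining branch. Now use item 1. ∎

In particular, item 1 applies to the components of a high state that is cut off when the same stem states are deleted from two forks that coincide on levels $\ge B$.

**Lemma 3.6.** Suppose $p$ is true on level $R-1$ and false on level $R-2$.

1. If $\operatorname{fl}(X)<\operatorname{fl}(Y)$, then $J(X,Y),s_0\models\Diamond^+\gamma$.
2. A symmetric fork stays symmetric after any announcement, and refutes $\Diamond\gamma$ at $s_0$.

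*Proof.* The children of the root form a $b$-class, and such a child satisfies $K_ap$ iff it is a leaf. So $\gamma$ holds at $s_0$ iff $s_0$ is a leaf and has a sibling that is not. For item 1, delete the states on level $R-2$ with floor at most $\operatorname{fl}(X)$. For item 2, the children of the root are bisimilar and remain so after an announcement. ∎

## 4 Nesting depth $k$ is less expressive than nesting depth $k+1$

In this section $p$ holds exactly on the even levels, and any other atoms are false everywhere. Fix an APAL⁺ formula $\varphi$. Let $\Phi$ be its set of subformulas, let $d=\max(1,d(\varphi))$, and let $m$ be the number of occurrences of announcement operators in $\varphi$.

We will find trees $X,Y$ such that $\varphi$ does not distinguish $J(X,Y)$ from $J(X,X)$. It must be possible to make their floors differ using $k$ rules. It must be impossible using fewer, even when these are interleaved with the announcements occurring in $\varphi$.

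### 4.1 Trees that take $k$ announcements to separate

Let $T^\uparrow$ be $T$ with a path of $d$ new vertices placed above its root. For $\chi\in\Phi$, delete the states of $T$ at which $\chi$ is false in $T^\uparrow$, and let $T\cdot\chi$ be the tree that remains attached to the root of $T$. Lemma 3.4 gives:

(‡) Suppose a vertex $u$ of a tree $U$ has an ancestor $v$ with $U_v=(U_u)^\uparrow$. If $u$ remains attached after announcing $\chi$ in $U$, its subtree becomes $U_u\cdot\chi$.

A *script* is a finite sequence of rules and formulas from $\Phi$, containing at most $m$ formulas. Its *cost* is the number of rules in it. The tree $T\cdot\sigma$ results from applying the entries of $\sigma$ in order.

**Definition 4.1.** A *family* is a finite set $\Sigma$ of trees with roots on a common level, each having at most one vertex on each of its top $d+1$ levels.

* $\Sigma$ is *$k$-uniform* if, for each script $\sigma$ of cost less than $k$, the trees $X\cdot\sigma$ with $X\in\Sigma$ all have the same floor.
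* $\Sigma$ is *$k$-separable* if for any distinct $X,Y\in\Sigma$ there is a sequence $\sigma$ of $k$ rules with $\operatorname{fl}(X\cdot\sigma)\ne\operatorname{fl}(Y\cdot\sigma)$.
* A script $\sigma$ *collapses* $\Sigma$ if the trees $X\cdot\sigma$ are all isomorphic. Every extension of $\sigma$ then collapses $\Sigma$ too.
* The *history* of $\sigma$ on $\Sigma$ records which entries are rules, which formulas the other entries are, and the map $X\mapsto X\cdot\sigma'$ on $\Sigma$ for each prefix $\sigma'$ of $\sigma$.

On a given family, scripts of bounded cost have finitely many histories. The induction below works because it bounds the number of relevant histories independently of the size of the family.

**Lemma 4.2.** For each $k$ there is a number $h_k$ with the following property. There are arbitrarily large $k$-uniform, $k$-separable families on which the non-collapsing scripts of cost less than $k$ have at most $h_k$ histories.

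*Proof.* For $k=0$ take paths of different lengths, and $h_0=0$.

Given the statement for $k$, fix such a family $\Sigma$ with
$$|\Sigma|\ge2^{4dh_k|\Phi|+1}.$$
Let $B$ be the level of its roots, and let $E$ be the number of histories on $\Sigma$ of all scripts of cost at most $k$. We show that $h_{k+1}=E$ works.

**The frame.** For $N\ge1$ put $C=B+d+N+1$ and $H=C+N+d+2$. The *frame* is the following tree. A path descends from the root on level $H+d$ to a *hub* on level $H$. From the hub, $N$ paths, the *arms*, descend to their *feet* on level $B$. For $1\le n\le N$, an additional path, *marker $n$*, descends from the vertex of arm $n$ on level $C+n$ to a leaf on level $C-n$. For a word $w\in\Sigma^N$, the tree $F[w]$ is obtained by identifying the foot of arm $n$ with the root of a copy of $w_n$, for every $n$.

```
level H+d    root
              |
level H      hub ------ other arms
              |
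              |  arm n
level C+n     *
              | \
              |  \  marker n
level C-n     |   o
              |
level B      foot = root of w_n
```

The frame states on levels $B+d,\dots,C+N$ are called *inner*. They include all marker states. The other frame states are *border* states, and there are $(2d+1)N+d\le4dN$ of them.

For a script $\sigma$, let $\hat\sigma$ be the result of replacing each rule by its lift to level $B$. By (‡), the tree $F[w]\cdot\hat\sigma$ consists of a part $F_w(\sigma)$ of the frame, with $w_n\cdot\sigma$ attached to foot $n$ whenever that foot belongs to $F_w(\sigma)$. By induction on $\sigma$, this tree is determined by $w$ and the history of $\sigma$ on $\Sigma$.

**Choosing the words.** The *colour* of $w$ consists of the following data:

(a) the floor of $F[w]\cdot\hat\sigma$, for every script $\sigma$ of cost at most $k$;

(b) the set of border states in $F_w(\sigma\chi)$, for every script $\sigma\chi$ such that $\chi\in\Phi$, $\sigma$ has cost less than $k$, and $\sigma$ does not collapse $\Sigma$.

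Part (a) is given by $E$ numbers. Each has at most $cN$ possible values, with $c$ independent of $N$. Part (b) is given by at most $h_k|\Phi|$ sets of border states. So there are at most $(cN)^E\,2^{4dNh_k|\Phi|}$ colours. By the choice of $|\Sigma|$, some colour class $\Omega\subseteq\Sigma^N$ satisfies
$$|\Omega|\ge\frac{2^N}{(cN)^E},$$
which tends to infinity with $N$. Let $\Sigma'=\{F[w]:w\in\Omega\}$. This is a family.

**Claim 1.** *If $\sigma$ has cost less than $k$, then $F_w(\sigma)$ is the same for all $w\in\Omega$.*

We use induction on the script. A lifted rule does not affect the frame, so consider a script $\sigma\chi$. If $\sigma$ collapses $\Sigma$, the trees $F[w]\cdot\hat\sigma$ are isomorphic by maps fixing their common frame part, and the claim follows.

Otherwise, part (b) of the colour says that the same border states remain attached for all $w\in\Omega$. Apply Lemma 3.4 to the trees $(F[w]\cdot\hat\sigma)^\uparrow$, with $e=d$, $\ell=B$, and $v$ the vertex of an arm on level $H-1$. Markers end above level $B+d$, and $C+N+d<H-1$. Hence the value of $\chi$ at each inner state is independent of $w$. An inner state remains attached iff its parent does and $\chi$ holds there. The claim follows by descending from the root.

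**Claim 2.** *Suppose $\tau$ has cost at most $k$ and does not collapse $\Sigma'$. Then its rules can be replaced by other rules to give a script $\sigma$ such that corresponding prefixes of $\tau$ and $\hat\sigma$ have the same effect on every member of $\Sigma'$.*

Again we use induction on the script. Formulas are copied. Consider a non-collapsing script $\tau D$ of cost at most $k$, and let $\sigma$ correspond to $\tau$. Then $\sigma$ has cost less than $k$. By Claim 1, the trees $F[w]\cdot\tau$ with $w\in\Omega$ have the same frame part. By $k$-uniformity, all trees attached to their feet have the same floor $f$. Thus the profile of each frame state is independent of $w$, and $D$ deletes the same frame states for all $w$.

Some foot $u$ remains attached after $D$, since otherwise $\tau D$ would collapse $\Sigma'$. Before $D$ is applied, all feet and all states above them have profiles of the form $(f,\dots,f)$, and $f$ is the least floor in the tree. If $D$ deleted any frame state, it would therefore delete the state on the same level on the path to $u$. So $D$ deletes no frame state. As all feet have the same profile, restriction gives a single rule $D'$ by which $D$ acts below every foot. Take $\sigma D'$. This proves Claim 2.

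**Uniformity and histories.** Let $\tau$ have cost at most $k$. If it collapses $\Sigma'$, the resulting floors are equal. If it does not, they are equal by Claim 2 and part (a) of the colour. Hence $\Sigma'$ is $(k+1)$-uniform. In the second case, the history of $\tau$ on $\Sigma'$ is determined by the history of the corresponding $\sigma$ on $\Sigma$. So there are at most $E$ such histories.

**Separability.** Let $w,w'\in\Omega$ differ at position $n$. After exchanging them if necessary, there is a sequence $\sigma$ of $k$ rules with
$$f:=\operatorname{fl}(w_n\cdot\sigma)<\operatorname{fl}(w'_n\cdot\sigma).$$
Apply $\hat\sigma$, which leaves the frame intact. Then apply one rule, which deletes

* the states on level $H-1$ with floor at most $f$, and
* the states on level $C+n-1$ with floor less than $C-n$.

Level $C+n-1$ meets the arms and the markers $j\ge n$. The second clause deletes all its states except the one on marker $n$. In $F[w]$ the first clause cuts off that marker, so the resulting floor is at least $C+n$. In $F[w']$ the marker remains attached, and the floor is $C-n$. Thus $\Sigma'$ is $(k+1)$-separable, and $|\Sigma'|=|\Omega|$. ∎

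### 4.2 The lower bound

We now show that at the top of a fork, $\varphi$ can detect nothing about the trees at the ports beyond their floors after scripts.

**Lemma 4.3.** Let $i\le m$, and let $\psi\in\Phi$ have nesting depth at most $j$ and at most $i$ announcement operators. Let $U,U'$ be forks that coincide on levels $\ge B$. Suppose that for each port $u$, the trees $U_u$ and $U'_u$

* have at most one vertex on each of their top $d+1$ levels, and
* have equal floors after every script of cost less than $j$ with at most $i$ formulas.

Then $U$ and $U'$ agree on $\psi$ at all high states. If $j\ge1$, they agree on $\psi$ at all stem states.

*Proof.* For $j=0$, the formula is quantifier-free and Lemma 2.3(4) applies.

For $j\ge1$, the empty script shows that $U_u$ and $U'_u$ have equal floors. Hence stem states have the same profiles in both forks, and the forks coincide on levels $\ge B-d$ up to renaming. At a stem state that is not high, agreement follows from Lemma 3.4, with $\ell=B-d$ and $v$ a child of the root.

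For a high state $s$ we use induction on $\psi$, for all $i,j,U,U'$. Atoms and Boolean connectives are immediate. So is $K_c$, because the neighbours of $s$ are stem states.

**Case $[\chi]\theta$.** By the induction hypothesis, $\chi$ deletes the same stem states from both forks. If it deletes $s$, we are done. If it cuts off $s$, use Lemma 3.5(1). Otherwise the components of $s$ are forks that coincide on levels $\ge B$. By (‡), their subtrees at each remaining port $u$ are $U_u\cdot\chi$ and $U'_u\cdot\chi$. These satisfy the hypothesis with $i-1$ in place of $i$, so the components agree on $\theta$ at $s$.

**Case $\Diamond^+\theta$.** Answer a rule applied to either fork by the same rule in the other. It deletes the same stem states. If it cuts off $s$, use Lemma 3.5(1). Otherwise, by restriction, the subtrees at each remaining port $u$ become $U_u\cdot D'$ and $U'_u\cdot D'$ for one and the same rule $D'$. These satisfy the hypothesis with $j-1$ in place of $j$, so the components agree on $\theta$ at $s$. ∎

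**Theorem 4.4.** Let there be at least two agents and at least one atom. There is no APAL⁺ formula $\varphi$ with $\operatorname{nd}(\varphi)\le k$ such that both
$$(\Diamond^+)^{k+1}\gamma\to\varphi\qquad\text{and}\qquad\varphi\to\Diamond\gamma$$
hold on all finite models.

*Proof.* Given $\varphi$ with $\operatorname{nd}(\varphi)\le k$, use Lemma 4.2 to obtain a $k$-uniform, $k$-separable family with at least two members. Choose members $X,Y$ and a sequence $\sigma$ of $k$ rules with $\operatorname{fl}(X\cdot\sigma)<\operatorname{fl}(Y\cdot\sigma)$. Then:

1. $J(X,Y),s_0\models(\Diamond^+)^{k+1}\gamma$, by lifting $\sigma$ and applying Lemma 3.6(1);
2. $J(X,X),s_0\not\models\Diamond\gamma$, by Lemma 3.6(2);
3. these two pointed models agree on $\varphi$, by Lemma 4.3 with $i=m$ and $j=k$.

So one of the two implications fails. ∎

**Corollary 4.5.** With at least two agents and one atom, the following hold, already on finite models.

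1. The least nesting depth of an APAL⁺ formula equivalent to $(\Diamond^+)^{k+1}\gamma$ is $k+1$. In particular, the nesting hierarchy is strict at every level.
2. Neither $\Diamond^*\gamma$ nor $\Diamond\gamma$ is equivalent to an APAL⁺ formula.

*Proof.* For every $k$, the formula $(\Diamond^+)^{k+1}\gamma$ implies $\Diamond^*\gamma$, which implies $\Diamond\gamma$. Apply Theorem 4.4. ∎

## 5 With infinitely many atoms, the other quantifiers do not help

The two models just constructed are distinguished by $\Diamond\gamma$ and by $\Diamond^*\gamma$. To treat the full language we need different ones.

Assume that $P$ is infinite. Fix $\varphi\in\mathcal L$, define $\Phi$ and $d$ as before, and fix $B,R$ as in Section 3.3. Choose an atom $q\neq p$ not occurring in $\varphi$. In this section $q$ holds exactly on the even levels, $p$ holds exactly on level $R-1$, and all other atoms are false. The first lemma is a local version of [1, Lemma 3.2].

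**Lemma 5.1.** Each $\psi\in\Phi$ has one fixed truth value at all states on levels $\le B+d$, in all trees.

*Proof.* We show this for all levels below $R-1-d(\psi)$, by induction on $\psi$. The atoms of $\psi$ are false there. Boolean connectives act on the fixed values, and $[\chi]\theta$ has the value of $\chi\to\theta$. The formula $K_c\theta$ has the value of $\theta$ by reflexivity. So does a quantifier applied to $\theta$, since the trivial announcement is available. ∎

### 5.1 The models

We first build a tree containing witnesses for $\Diamond$. Consider each pair of a formula $\Diamond\theta\in\Phi$ and a high state $s$ of the two stems. If $\theta$ holds at $s$ in a submodel of some $J(X,Y)$, choose one such pair $X,Y$. Merge the roots of all the finitely many chosen trees into a single vertex on level $B$. Then prolong leaves by paths until all leaves lie on different levels. Call the result $Q$.

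Fix a level $G<\operatorname{fl}(Q)$. We regard a shape as a tree, whose root has one child for each element. For a shape $X$, let $Q[X]$ be $Q$ with a new path from its root to level $G$, where the root of $X$ is placed. Define the shapes
$$X_0=\{\emptyset\},\quad Y_0=\emptyset,\qquad X_{n+1}=\{X_n,Y_n\},\quad Y_{n+1}=\{X_n\},$$
$$X_\infty=\{X_0,Y_1,X_1\},\qquad Y_\infty=\{X_0,Y_1\}.$$
In every case $X_n\neq Y_n$. Our models are
$$M^n=J(Q[X_n],Q[Y_n])\quad(n\in\mathbb N\cup\{\infty\}),\qquad M^{\mathrm{sym}}=J(Q,Q).$$

**Lemma 5.2.** For $n\in\mathbb N\cup\{\infty\}$, we have $M^n,s_0\models\Diamond\gamma$. Moreover, the value of a formula $\Diamond\theta\in\Phi$ at a high state of $M^n$ does not depend on $n$.

*Proof.* The trees $Q[X_n]$ and $Q[Y_n]$ have different shapes, because $X_n\ne Y_n$ and the new path reaches lower than $Q$. By Lemma 3.2, no state of the left branch is bisimilar to a state of the right branch. Within one branch, a state of the stem or of $Q$ differs in floor from every other state on its level. Hence every set of states from the stems and the two copies of $Q$ is epistemically definable.

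This gives $\Diamond\gamma$: retain $s_0$, its sibling, and the sibling's child. Further, if $\Diamond\theta$ holds at $s$ in some $M^n$, then a witnessing pair was chosen for $\Diamond\theta$ and $s$. The witnessing submodel is a definable submodel of every $M^{n'}$ with $n'\in\mathbb N\cup\{\infty\}$. ∎

**Lemma 5.3.** Let $M$ be $M^{\mathrm{sym}}$, or $M^n$ with $1\le n\le\infty$, and let $D$ be a rule. Then $D$ deletes a union of whole levels from the stems. The fork $M\cdot D$ is symmetric, or is $M$ itself, or is $M^{n-1}$ with $n$ finite. For finite $n\geq1$, some rule yields $M^{n-1}$.

*Proof.* This is clear for $M^{\mathrm{sym}}$. In $M^n$, both branches have the same floor $f$, so mirror-image states on levels $\ge G$ have equal profiles. This proves the first assertion.

Call a state *long* if its floor is $f$. Its profile is then $(f,\dots,f)$. Suppose $D$ deletes something, and let $\ell$ be the highest level on which it does. It deletes all long states on that level. If $\ell\ge G$, both $X_n$ and $Y_n$ disappear and the result is symmetric. Assume $\ell<G$.

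**Case $n$ finite.** All vertices of $X_n$ and $Y_n$ are long, except the leaves on level $G-n$, which share one profile. Suppose $\ell=G-n$ and these leaves are kept. Then the copies of $X_1$ and $Y_1$ rooted on level $G-n+1$ become $X_0$ and $Y_0$, and the result is $M^{n-1}$. This happens for the rule deleting just the long states on level $G-n$.

In every other case all of level $\ell$ is deleted. All remaining leaves of $X_n$ and $Y_n$ then lie on level $\ell+1$, so the two shapes become equal.

**Case $n=\infty$.** The children $X_0$ and $Y_1$ are treated alike on both sides, as corresponding states have equal profiles. It suffices to show that the extra child $X_1$ is deleted or acquires the shape of another remaining child.

* If $\ell=G-1$, it is long and so is deleted.
* If $\ell=G-2$, then $Y_1$ becomes $\emptyset$, and $X_1$ becomes $\emptyset$ or $\{\emptyset\}$. In the latter case its leaf child is kept. The leaf below the child $X_0$ has a larger profile and is kept too, so that child also has shape $\{\emptyset\}$.
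* If $\ell=G-3$, all three children have shape $\{\emptyset\}$ afterwards. ∎

### 5.2 The three quantifiers are independent

**Lemma 5.4.** Let $\psi\in\Phi$. The following pairs of models agree on $\psi$ at all high states:

1. $M^n$ and $M^{n'}$, for finite $n,n'\ge\operatorname{nd}(\psi)$;
2. $M^n$ and $M^\infty$, for finite $n\ge\operatorname{nd}(\psi)$, if $\Diamond^*$ does not occur in $\psi$;
3. $M^\infty$ and $M^{\mathrm{sym}}$, if $\Diamond$ does not occur in $\psi$.

*Proof.* Let $s$ be high. Call a rule *destructive* for a model $M$ as in Lemma 5.3 if $M\cdot D$ is symmetric. A destructive rule that keeps $s$ can be answered in any of our models, including $M^0$: delete the same stem levels, and also all of level $B-1$. By Lemma 3.5, the resulting components of $s$ agree at $s$ on *every* formula in $\Phi$. Here item 1 of that lemma applies if $s$ is cut off, and item 2 applies otherwise.

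We use induction on $\psi$. Atoms and Boolean connectives are immediate. For $K_c\theta$, use the induction hypothesis at high neighbours and Lemma 5.1 at the others.

**Case $[\chi]\theta$.** By the induction hypothesis and Lemma 5.1, $\chi$ deletes the same stem states from both models. If it deletes no high state, it holds on level $B+d$ and hence on all lower levels. It then changes neither model, and we use the induction hypothesis for $\theta$. Otherwise it breaks a stem on a level $\ge B+d$. If $s$ is kept, Lemma 3.5(1) applies to its components.

**Case $\Diamond\theta$.** This arises only for pairs 1 and 2, and is covered by Lemma 5.2.

**Case $\Diamond^+\theta$.** Every finite index involved is at least $\operatorname{nd}(\theta)+1$, so Lemma 5.3 applies. Destructive rules are answered as above. A rule that changes nothing is answered by the empty rule. A step from $M^n$ to $M^{n-1}$ is answered by the step from $M^{n'}$ to $M^{n'-1}$ for pair 1, and conversely. For pair 2 it is answered by the empty rule. In each of these non-destructive cases the induction hypothesis applies to $\theta$.

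**Case $\Diamond^*\theta$.** For pair 3, a sequence of rules either changes nothing or has a first destructive rule, before which nothing changes. In the first case use the induction hypothesis. In the second, answer that rule. The results agree on all of $\Phi$, and so on $\Diamond^*\theta$.

For pair 1, let $n\le n'$. Since $M^n$ can be reached from $M^{n'}$, truth of $\Diamond^*\theta$ passes from $M^n$ to $M^{n'}$. Conversely, a sequence of rules applied to $M^{n'}$ does one of three things.

* It passes through $M^n$. Then copy the remainder of the sequence.
* It ends in some $M^j$ with $j>n$. Then use the induction hypothesis for $\theta$.
* It applies a destructive rule to some $M^j$ with $j>n$. Then answer that rule in $M^n$. ∎

**Theorem 5.5.** Let there be at least two agents and infinitely many atoms. Then, already on finite models:

1. $(\Diamond^+)^{k+1}\gamma$ is not equivalent to any $\varphi\in\mathcal L$ with $\operatorname{nd}(\varphi)\le k$;
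2. $\Diamond^*\gamma$ is not equivalent to any $\varphi\in\mathcal L$ without $\Diamond^*$;
3. $\Diamond\gamma$ is not equivalent to any $\varphi\in\mathcal L$ without $\Diamond$.

*Proof.* Construct the models for the given $\varphi$, and evaluate at $s_0$. The goal $\gamma$ is false in every $M^n$. By Lemma 3.6, one rule achieves it in $M^0$, and no announcements achieve it in a symmetric fork. By Lemma 5.3, the least number of positive announcements achieving it in $M^n$ is therefore $n+1$ for finite $n$. In $M^\infty$ no finite number suffices.

Thus $(\Diamond^+)^{k+1}\gamma$ distinguishes $M^k$ from $M^{k+1}$, and $\Diamond^*\gamma$ distinguishes $M^{\operatorname{nd}(\varphi)}$ from $M^\infty$. By Lemmas 5.2 and 3.6, $\Diamond\gamma$ distinguishes $M^\infty$ from $M^{\mathrm{sym}}$. In each case Lemma 5.4 shows that $\varphi$ does not. ∎

**Corollary 5.6.** Under the same assumptions, let $S,S'\subseteq\{\Diamond,\Diamond^+,\Diamond^*\}$. The logic with quantifiers $S'$ is at least as expressive as the logic with quantifiers $S$ iff $S\subseteq S'$. This holds both on all models and on finite models.

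*Proof.* If some quantifier lies in $S\setminus S'$, apply it to $\gamma$ and use Theorem 5.5, with $k=0$ in item 1. The converse is immediate. ∎

## 6 Conclusion

With two agents and one atom, each further positive announcement can require a further level of quantifier nesting, whatever other resources of APAL⁺ are used. Consequently APAL⁺ expresses the existence of positive protocols of each fixed length, but not in general the existence of a positive protocol. With infinitely many atoms, adding either $\Diamond$ or $\Diamond^*$, or both, leaves the lower bound intact.

Two questions remain. Our proof of Theorem 5.5 needs an atom outside the given formula, and we do not know whether the theorem holds in full for finitely many atoms. Both proofs also rely on locality, so they do not cover extensions with common knowledge.
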